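# Misspecified Crystallographic Phase Retrieval at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for phase retrieval with an unknown link function rest on randomized measurement vectors, whereas a diffraction experiment measures Fourier coefficients. We determine the exact sample complexity of the Fourier problem. Let $s$ equal atoms occupy random sites of a periodic grid of size $p$, where $1\ll s\ll p$, and let Fourier magnitudes be observed through an unknown noisy link with mutual information $\mathsf I$. Above $s\log(p/s)/\mathsf I$ samples, an estimator that does not know the link recovers almost all atoms. Below this number, no estimator recovers a positive fraction, even if the link is known. Under the covariance condition of Yang et al. (2017), we also give an algorithm whose running time is exponential only in $s^2/\min(n,p)$, up to logarithmic factors.

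## 1 Introduction

We study sparse phase retrieval from diffraction data when the response of the detector is unknown. Let $G$ be a periodic grid with $p$ sites, and let $\widehat\beta$ denote the Fourier transform of $\beta\in\mathbb R^G$. Given $n$ frequencies $k^{(i)}$ and responses

$$y^{(i)}=h\big(|\widehat{\beta^*}(k^{(i)})|,\ \xi^{(i)}\big),\qquad i\in[n], \tag{1.1}$$

the goal is to recover the $s$-sparse signal $\beta^*$ up to translation and reflection. The link $h$ and the law of the noise $\xi^{(i)}$ are unknown. They may include shot noise, background, saturation and quantization.

Yang et al. (2017) study this kind of misspecification when the Fourier vectors are replaced by $X\sim N(0,\mathbf I_p)$. Their condition on the link is

$$\operatorname{Cov}\big[Y,(X^\top\beta^*)^2\big]\neq0. \tag{1.2}$$

They prove that a thresholded Wirtinger flow attains error $\sqrt{s\log p/n}$ once $n\gtrsim s^2\log p$. Their analysis is driven by one property of Gaussian vectors:

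$$X^\top v\ \text{ is independent of }\ X^\top\beta^*\quad\text{for every } v\perp\beta^*. \tag{1.3}$$

The first application they name is X-ray crystallography, where the measurement vectors cannot be randomized (Elser et al., 2018). There (1.3) is false, because a translate of $\beta^*$ is nearly orthogonal to $\beta^*$ and has the same Fourier magnitudes. Taking $\beta^*$ random does not obviously help. An estimator searches over as many candidates as there are signals, so a union bound over candidates fails.

In this paper we show that, for a random support, overlaps with translates and reflections of the signal are the only obstruction to (1.3) among flat sparse vectors. We deduce that (1.1) can be solved at the Shannon limit, with no loss from the Fourier structure or from misspecification. For example, suppose each response is a single bit that records whether the magnitude exceeds its median. Then $(1+o(1))\log_2\binom ps$ such bits determine almost all atoms.

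**Major Contributions.**

- We prove a Fourier analogue of (1.3) that holds simultaneously for all flat sparse vectors, including those chosen after seeing the signal (Theorem 3.1).
- We prove an all-or-nothing transition at $n=s\log(p/s)/\mathsf I$ throughout the range $1\ll s\ll p$. It is attained without knowing the link and without (1.2) (Theorem 3.2).
- Under the analogue of (1.2), we give an algorithm with running time $\exp[O((1+s^2/\min(n,p))\log^4p)]\cdot\operatorname{poly}(n)$ (Theorem 3.3).

**Related Work.** Estimation under a misspecified link goes back to Li and Duan (1989). For phase retrieval it is studied by Neykov et al. (2016), Yang et al. (2017), Tan (2017) and Liu et al. (2022), all with measurement vectors that have independent entries.

The literature on unmasked Fourier data assumes a correctly specified model. Jaganathan et al. (2017) recover most $O(p^{1/2-\varepsilon})$-sparse signals from the full aperiodic autocorrelation, and tolerate noise up to sparsity $O(p^{1/4-\varepsilon})$. For periodic signals, Bendory and Edidin (2020) study generic uniqueness, and Zhang and Zhang (2026) study stability. Ghosh and Rigollet (2023) treat collision-free supports and obtain local results for symmetric signals up to sparsity $p/\log^5p$. Elser et al. (2018) observe that practical solvers take time exponential in $s^2/p$. We know of no earlier sharp sample threshold for noisy unmasked Fourier magnitudes, even with a known link.

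For Gaussian designs and known links, sharp thresholds appear in Scarlett and Cevher (2017), Reeves et al. (2019), Truong and Scarlett (2020) and Luneau et al. (2020). From the first of these we borrow the device of conditioning on the correctly identified part of the support. We derive impossibility from achievability as in Niles-Weed and Zadik (2021). Our estimator is a version of the maximum mutual information decoder (Csiszár and Körner, 1981).

The proof of Theorem 3.1 combines Maurey's sampling method (Pisier, 1981) with counting in the spirit of the container method (Balogh et al., 2015; Saxton and Thomason, 2015). The algorithm is a form of Patterson superposition (Buerger, 1959). Its running time parallels that of Ding et al. (2024) for sparse PCA.

**Notation.** The characters of $G$ are $\chi_k$, and $\widehat v(k)=\sum_av(a)\chi_k(a)$. We write $\mathbb E_k$ for the uniform average over frequencies and $\|\cdot\|$ for the $\ell_2$-norm, so that $\mathbb E_k|\widehat v|^2=\|v\|^2$. Convolution is $*$, and $\delta_a$ is the unit mass at $a$. For $A\subseteq G$, let $\beta_A=s^{-1/2}1_A$.

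Let $\Gamma$ be the group of the $2p$ maps $a\mapsto x\pm a$, with identity $e$. We define

$$\operatorname{ov}(T,S)=\max_{g\in\Gamma}|T\cap gS|/s,\qquad N=s\log(p/s).$$

Finally, $CN(0,\sigma^2)$ is the circular complex Gaussian law, $Z\sim CN(0,1)$, and $H$ and $I$ denote entropy and mutual information.

## 2 Estimation for Misspecified Fourier Phase Retrieval

Let $G$ be an abelian group of order $p$ in which $2a=0$ has at most eight solutions. This covers every periodic grid of dimension at most three. We use the classical equal-atom model $\beta^*=\beta_S$, where $S$ is a uniformly random $s$-subset of $G$. The frequencies in (1.1) are i.i.d. uniform, the noise variables are i.i.d., and these are independent of each other and of $S$.

All limits are taken with the link fixed and with

$$s\to\infty,\qquad s/p\to0 .$$

In this regime $s+\log p=o(N)$ and $\log\binom ps=(1+o(1))N$.

The responses lie in a finite set $\mathcal Y\subset[-1,1]$. We put $W_y(z)=\mathbb P[h(|z|,\xi)=y]$ for $z\in\mathbb C$. When $Y$ is generated from $Z$ through $W$, we write

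$$\mathsf I=I(Z;Y),\qquad \mathsf H=H(Y\mid Z),\qquad \rho=\operatorname{Cov}(Y,|Z|^2).$$

### 2.1 Motivation

The following form of Han's inequality says that a fraction of the signal carries at most that fraction of the information.

**Proposition 2.1.** *Let $Z=M+M'$, where $M$ and $M'$ are independent centered Gaussian vectors in $\mathbb C\cong\mathbb R^2$, not necessarily circular. Then $I(Y;M)\le\mathsf I\cdot\mathbb E|M|^2$.*

*Proof.* Since $W$ is radial, we may assume that $M$ has covariance $\operatorname{diag}(t_1,t_2)/2$. Write each coordinate of $Z$ as a sum of $L$ i.i.d. Gaussians, and call the summands $\eta_1,\dots,\eta_{2L}$. Let $J$ consist of $\lceil Lt_1\rceil$ summands of either coordinate and $\lceil Lt_2\rceil$ summands of the other.

By symmetry, $I(Y;\eta_J)$ is the same for all such $J$. By data processing, it is at least $I(Y;M)$. The chain rule and independence give

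$$I(Y;\eta_J)\le\sum_{j\in J}I(Y;\eta_j\mid\eta_1,\dots,\eta_{j-1}).$$

Averaging over $J$ yields $I(Y;M)\le|J|\,\mathsf I/(2L)$. Let $L\to\infty$. $\square$

If (1.3) held, a candidate that misses a fraction $b$ of the atoms would therefore lose at least $b\,\mathsf I$ in log-likelihood per sample. There are about $e^{bN}$ such candidates, which suggests the threshold $N/\mathsf I$. The Fourier problem has additional competitors, obtained by cutting $S$ into pieces and moving each piece by a different element of $\Gamma$. Proposition 2.1 will control these as well.

### 2.2 Profile Likelihood

Fix a resolution $m\ge|\mathcal Y|$. Let $\mathcal Q_m$ be the finite set of probability kernels $q(y\mid r)$ that are continuous and piecewise linear in $r\ge0$, have knots at the multiples of $1/m$, are constant for $r\ge m$, and take values in $\{1/m,2/m,\dots,1\}$ at the knots. We define

$$L_n(T)=\max_{q\in\mathcal Q_m}\frac1n\sum_{i=1}^n\log q\big(y^{(i)}\,\big|\,|\widehat\beta_T(k^{(i)})|\big),\qquad T_{\rm ML}\in\operatorname*{argmax}_{|T|=s}L_n(T). \tag{2.1}$$

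### 2.3 Candidates via the Clipped Patterson Function

To shorten the search in (2.1), we use the Patterson function of the centered responses,

$$P(a)=\frac1n\sum_{i:\,k^{(i)}\ne0}(y^{(i)}-\bar y)\operatorname{Re}\chi_{k^{(i)}}(a),$$

where $\bar y$ is the sample mean. Convolution with $P$ plays the role of the spectral matrix of Yang et al. (2017). Set

$$\tau=10\sqrt{\log p}\,\big(s^{-1}+\min(n,p)^{-1/2}\big),\qquad \ell=\lceil s^2\tau^2\log^2p\rceil .$$

Let $P_\tau$ be $P$ clipped entrywise to $[-\tau,\tau]$, and define the convex set

$$\mathcal V=\Big\{v\in[0,s^{-1/2}]^G:\ \sum_av(a)=\sqrt s,\ \ \frac1p\sum_{k\ne0}|\widehat v(k)|^4\le3\Big\}.$$

The algorithm has three steps.

1. For each $(a_1,\dots,a_\ell)\in G^\ell$, form the seed $u=(\sqrt s/\ell)\sum_j\delta_{a_j}$.
2. For each seed and each sign, maximize $\pm\langle v,P_\tau*u\rangle$ over $v\in\mathcal V$ to accuracy $1/p$. Record the positions of the $s$ largest entries of the solution.
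3. Output the recorded set $T_{\rm alg}$ with the largest value of $L_n$.

## 3 Statistical and Computational Guarantees

We impose one condition on the link.

**Assumption 3.1.** *Each $W_y$ is continuous almost everywhere, and $\mathsf I>0$.*

This allows links that are noiseless, discontinuous or non-monotone. The condition $\mathsf I>0$ says only that $Y$ is not independent of $Z$. It is implied by $\rho\neq0$.

Our first result is the substitute for (1.3). A sequence of functions $w:G\to\mathbb C$ is *flat* if $\|w\|_\infty=O(s^{-1/2})$ and $\|w\|_1=O(s^{1/2})$. It *avoids* a sequence of sets $B$ if

$$\max_{g\in\Gamma}\sum_{a\in B}|w(ga)|=o(\sqrt s).$$

**Theorem 3.1.** *There are families $\mathcal G_p$ of $s$-sets with $\mathbb P(S\in\mathcal G_p)\to1$ such that the following hold along every sequence or subsequence of sets $S\in\mathcal G_p$.*

*(i) $\max_{g\neq e}|S\cap gS|=o(s)$.*

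*(ii) Let $u$ be real, flat and supported on $B\subseteq S$, with $\|u\|^2\to\sigma^2$. For a fixed $J$, let $w_1,\dots,w_J$ be flat and avoid $B$, and let $x_1,\dots,x_J\in G$. For uniform $k$, consider any weak limit of*

$$\big(\widehat u(k),\ \widehat w_1(k),\dots,\widehat w_J(k),\ \chi_k(x_1),\dots,\chi_k(x_J)\big).$$

*Its first coordinate has law $CN(0,\sigma^2)$ and is independent of the remaining coordinates.*

All of $u$, $B$, $w_j$ and $x_j$ may depend on $S$ arbitrarily.

*Proof Sketch of Theorem 3.1.* We prove a Stein identity for the joint characteristic function. This amounts to showing that a certain kernel, which has bounded $\ell_2$-norm, is small on most of $B$. On $B$, that kernel is approximated by a product of only $\theta s$ sampled factors, for a small constant $\theta$. The large entries of each product form a set of size $O(s)$, and there are only $e^{(\theta+o(1))N}$ products. A random $S$ nearly misses all of these sets at once. The full proof is in §A.1 and §C.

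The main result is the following threshold.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and fix $\varepsilon\in(0,1)$.*

*(i) There is $m_0$, depending on $\varepsilon$ and the link, with the following property. If $m\ge m_0$ is fixed and $n\ge(1+\varepsilon)N/\mathsf I$, then*

$$\mathbb P\big[\operatorname{ov}(T_{\rm ML},S)\ge1-\varepsilon\big]\to1 .$$

*(ii) If $n\le(1-\varepsilon)N/\mathsf I$, then every estimator $T_n$ with $|T_n|=s$ satisfies $\operatorname{ov}(T_n,S)\to0$ in probability, even if it knows the link.*

*Proof Sketch of Theorem 3.2.* We classify candidates by the fraction of atoms of $S$ that they miss under all of their substantial alignments with $S$. If this fraction is large, Theorem 3.1 justifies the calculation of §2.1. If it is small, there are few candidates, and a population gap suffices. Part (i) then forces each sample below the threshold to be almost unpredictable from the earlier ones, which rules out partial recovery. The full proof is in §A.2.

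**Theorem 3.3.** *Suppose Assumption 3.1 holds, $\rho\ne0$ and $n/(s\log p)\to\infty$. For $\varepsilon$ and $m$ as in Theorem 3.2(i), we have $\mathbb P[\operatorname{ov}(T_{\rm alg},S)\ge1-\varepsilon]\to1$. The running time is*

$$\exp\Big[O\Big(\Big(1+\frac{s^2}{\min(n,p)}\Big)\log^4p\Big)\Big]\cdot\operatorname{poly}(n).$$

The time is quasi-polynomial when $\min(n,p)\gtrsim s^2$. For $n\asymp p$, the exponent is governed by the empirical hardness index $s^2/p$ of Elser et al. (2018). The proof is in §A.3.

## 4 Concluding Remarks

Robustness to the link extends from Gaussian measurements to unmasked Fourier measurements, and misspecification does not change even the leading constant of the sample complexity.

The results have limits. The recovery theorems concern equal atoms at random grid sites, although Theorem 3.1 permits arbitrary flat weights. They are asymptotic and give no rate for the fraction of misplaced atoms. At the threshold the estimator uses exhaustive search, and we prove no computational lower bound.

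## A Proofs of Main Results

Throughout, $F=\widehat\beta_S(k)$ and $V_T=\widehat\beta_T(k)$.

### A.1 Proof of Theorem 3.1

We use two lemmas, which are proved in §C. Call $f:G\to\mathbb C$ *Hermitian* if $f(-a)=\overline{f(a)}$, so that $\widehat f$ is real.

**Lemma A.1.** *For every $\varepsilon>0$, with probability tending to one, $|S\cap gS|\le\varepsilon s$ for all $g\ne e$.*

**Lemma A.2** (Stein identity)**.** *For all $M\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds with probability tending to one. Let $B\subseteq S$, and let $f$ be any Hermitian function with*

$$\|f\|_\infty\le M/\sqrt s,\qquad\|f\|_1\le M\sqrt s,\qquad\sum_{a\in B}|f(a+z)|\le\delta\sqrt s\ \ \text{ for all }z\neq0 .$$

*Define $K$ by $\widehat K=\exp(i\widehat f\,)$. Then for every $x\in G$,*

$$\frac1{\sqrt s}\sum_{a\in B}\big|K(x+a)-iK(x)f(a)\big|\le\varepsilon .$$

Let $\mathcal G_p$ be the intersection of the events in these lemmas over all integers $M\le M_p$, with $\varepsilon=1/M$. If $M_p\to\infty$ slowly enough, then $\mathbb P(S\in\mathcal G_p)\to1$, and (i) holds.

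For (ii), the laws are tight by Parseval's identity. Linear combinations of the $w_j$ are flat and avoid $B$. Products of the $\chi_k(x_j)$ and their conjugates have the form $\overline{\chi_k(x)}$. So fix $\lambda\in\mathbb C$, a flat $w$ avoiding $B$, and $x\in G$. For $r\in[0,1]$, put

$$K_r(x)=\mathbb E_k\Big[\overline{\chi_k(x)}\exp\big(i\operatorname{Re}(r\bar\lambda\widehat u+\widehat w)\big)\Big].$$

It suffices to show that

$$K_1(x)=e^{-|\lambda|^2\sigma^2/4}K_0(x)+o(1). \tag{A.1}$$

We have $\widehat K_r=\exp(i\widehat f_r)$ for the Hermitian function

$$f_r(a)=\tfrac12\big[r\bar\lambda u(a)+r\lambda u(-a)+w(a)+\overline{w(-a)}\big].$$

By (i) and avoidance, uniformly in $r$ and $z\ne0$,

$$\sum_{a\in B}|f_r(a+z)|=o(\sqrt s),\qquad\sum_au(a)f_r(a)=r\bar\lambda\sigma^2/2+o(1).$$

Apply Lemma A.2 to $f_r$ at the point $x$, and to $f_r(-\,\cdot)=\overline{f_r}$ at the point $-x$. This gives

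$$\sum_au(a)K_r(x+a)=\frac{ir\bar\lambda\sigma^2}2K_r(x)+o(1),\qquad\sum_au(a)K_r(x-a)=\frac{ir\lambda\sigma^2}2K_r(x)+o(1).$$

Therefore, uniformly in $r$,

$$\frac{d}{dr}K_r(x)=\frac i2\sum_au(a)\big[\bar\lambda K_r(x-a)+\lambda K_r(x+a)\big]=-\frac{r|\lambda|^2\sigma^2}2K_r(x)+o(1).$$

Integrating proves (A.1). $\square$

### A.2 Proof of Theorem 3.2

The next lemma collects three consequences of Theorem 3.1 and is proved in §B.1. Let $\phi_r(z)$ be the average of $\exp(i\operatorname{Re}\bar\nu z)$ over the circle $|\nu|=r$. This function is real, bounded and Lipschitz.

**Lemma A.3.** *Let $\psi$ be real, bounded, radial and continuous almost everywhere, with $\mathbb E\psi(Z)=0$. The following hold uniformly over $S\in\mathcal G_p$ and $|T|=s$.*

*(a) For fixed $q\in\mathcal Q_m$ and $\gamma>0$,*

$$\mathbb E_k\sum_yW_y(F)\log\big(q(y\mid|V_T|)+\gamma\big)\le-\mathsf H-\frac{1-\operatorname{ov}(T,S)}2\,\mathsf I+|\mathcal Y|\gamma+o(1).$$

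*(b) $\mathbb E_k[\psi(F)F\overline{V_T}]=\mathbb E[\psi(Z)|Z|^2]\,\langle\beta_S,\beta_T\rangle+o(1)$.*

*(c) Unless $\psi=0$ almost everywhere, there are $\kappa\ne0$, $d\ge1$ and $C$, depending only on $\psi$, such that for each fixed $r\in(0,1)$,*

$$\kappa^{-1}\,\mathbb E_k[\psi(F)\phi_r(V_T)]\ge r^{2d}\operatorname{ov}(T,S)^{2d}-Cr^{2d+1}-o(1).$$

We also use the elementary bound

$$\sum_{j\le bs}\binom pj\le(p/s)^{bs}(1+s/p)^p\le e^{bN+s}. \tag{A.2}$$

**Proof of (i).** We condition on $S\in\mathcal G_p$.

**Step 1. Counting candidates.** Let $\delta\to0$ so slowly that $\max_{g\ne e}|S\cap gS|=o(\delta^2s)$ and $(s+\log p)/\delta=o(N)$. For a candidate $T$, define

$$\Gamma_T=\{g:|T\cap gS|>\delta s\},\qquad B_T=\{a\in S:ga\notin T\text{ for all }g\in\Gamma_T\}.$$

By inclusion–exclusion, $|\Gamma_T|\le2/\delta$, and $T$ has at least $s-|B_T|-o(s)$ points in $\bigcup_{g\in\Gamma_T}gS$. We can specify $T$ by giving $\Gamma_T$, a subset of this union, and the remaining points. By (A.2), uniformly in $b\in[0,1]$,

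$$\#\{T:|B_T|\le bs\}\le(2p+1)^{2/\delta}\,2^{2s/\delta}\,e^{bN+o(N)}=e^{bN+o(N)}. \tag{A.3}$$

Moreover $|T\cap gB_T|\le\delta s$ for every $g$, so $\beta_T$ avoids $B_T$.

**Step 2. Candidates that miss few atoms.** Let $\operatorname{ov}(T,S)\le1-\varepsilon$ and $\gamma_0=\varepsilon\mathsf I/(8|\mathcal Y|)$. By Lemma A.3(a), the mean of $\log(q+\gamma_0)$ is at most $-\mathsf H-3\varepsilon\mathsf I/8+o(1)$.

This variable lies in $[\log\gamma_0,\log2]$. By Hoeffding's inequality, its sample mean exceeds $-\mathsf H-\varepsilon\mathsf I/4$ with probability at most $e^{-cn}$, where $c>0$ does not depend on $m$.

Fix $b_0\in(0,1)$ with $b_0<c/\mathsf I$. By (A.3) and $n\ge N/\mathsf I$, with probability tending to one,

$$L_n(T)\le-\mathsf H-\varepsilon\mathsf I/4\quad\text{whenever }|B_T|\le b_0s\text{ and }\operatorname{ov}(T,S)\le1-\varepsilon .$$

**Step 3. Candidates that miss many atoms.** For $B\subseteq S$ with $b=|B|/s\ge b_0$, and for a fixed $\gamma\in(0,1)$, define

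$$W_y^b(z)=\mathbb EW_y(z+\sqrt b\,Z),\qquad r_B(y\mid k)=\gamma+W_y^b\big(\widehat\beta_{S\setminus B}(k)\big).$$

The function $W^b_y(z)$ is jointly continuous in $z$ and $b\ge b_0$.

Take $B=B_T$. Both $\beta_T$ and $\beta_{S\setminus B}$ avoid $B$. By Theorem 3.1, in any subsequential limit $(M',M,V)$ of $(\widehat\beta_B,\widehat\beta_{S\setminus B},V_T)$, we have $M\sim CN(0,1-b)$, and $M'\sim CN(0,b)$ is independent of $(M,V)$. Integrating out $M'$ replaces $W_y(M+M')$ by $W^b_y(M)$. Consequently, uniformly in $T$,

$$\mathbb E_k\sum_yW_y(F)\frac{q(y\mid|V_T|)}{r_B(y\mid k)}\le1+o(1), \tag{A.4}$$

$$\mathbb E_k\sum_yW_y(F)\log r_B(y\mid k)\le-\mathsf H-b\,\mathsf I+|\mathcal Y|\gamma+o(1). \tag{A.5}$$

For (A.5) we used $H(Y\mid M)\ge\mathsf H+b\,\mathsf I$, which is Proposition 2.1.

By (A.4) and Markov's inequality, the sum of $\log(q/r_B)$ over the sample exceeds $bN+\gamma n$ with probability at most $e^{-bN-\gamma n+o(n)}$. By (A.3), we can take a union bound over $T$, $q$ and the at most $s$ values of $b$.

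There are only $2^s=e^{o(n)}$ sets $B$. So by Hoeffding's inequality, the sample means of $\log r_B$ are simultaneously within $\gamma$ of their expectations. Hence, with probability tending to one, every $T$ with $b=|B_T|/s\ge b_0$ satisfies

$$L_n(T)\le-\mathsf H-b\,(\mathsf I-N/n)+(|\mathcal Y|+2)\gamma+o(1).$$

We have $\mathsf I-N/n\ge\varepsilon\mathsf I/2$. Choose $\gamma$ small and put $\Delta=b_0\varepsilon\mathsf I/4$. Together with Step 2, we obtain that with probability tending to one,

$$L_n(T)\le-\mathsf H-\Delta\quad\text{for all }T\text{ with }\operatorname{ov}(T,S)\le1-\varepsilon . \tag{A.6}$$

The constant $\Delta$ does not depend on $m$.

**Step 4. Candidates near the truth.** Mix $W$ with a small uniform component, round it at the knots and interpolate. As $m\to\infty$, the resulting kernels converge almost everywhere and stay bounded away from zero. So for $m\ge m_0$, some $q\in\mathcal Q_m$ satisfies $\mathbb E\log q(Y\mid|Z|)\ge-\mathsf H-\Delta/4$.

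Let $\eta_p\to0$. By (A.2), there are $e^{o(N)}$ sets $T$ with $|T\setminus S|\le\eta_ps$, and each has $\mathbb E_k|V_T-F|^2\le2\eta_p$. The function $\log q$ is bounded and Lipschitz, and $F$ converges in law to $Z$. By Hoeffding's inequality, with probability tending to one,

$$L_n(T)\ge-\mathsf H-\Delta/2\quad\text{for all }T\text{ with }|T\setminus S|\le\eta_ps. \tag{A.7}$$

Taking $T=S$ and comparing with (A.6) proves (i).

**Proof of (ii).** Let $\mathcal D_j$ denote the first $j$ samples, and let $(k,Y)$ be a fresh sample. The sequence $e_j=I(Y;k,\mathcal D_j)$ is nonnegative and nondecreasing. By Theorem 3.1, $H(Y)\to\mathsf H+\mathsf I$ and $H(Y\mid k,S)\to\mathsf H$. Therefore, uniformly in $j$,

$$I(S;\mathcal D_{j+1})-I(S;\mathcal D_j)=H(Y\mid k,\mathcal D_j)-H(Y\mid k,S)=\mathsf I-e_j+o(1).$$

Fix $\eta\in(0,1)$ and let $n_1=\lceil(1+\eta)N/\mathsf I\rceil$. By (A.2), at most $e^{\eta N+o(N)}$ sets have overlap at least $1-\eta$ with a given set. Part (i) and Fano's inequality thus give $I(S;\mathcal D_{n_1})\ge(1-\eta-o(1))N$. It follows that

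$$\frac{\varepsilon N}{\mathsf I}\,e_n\le\sum_{j<n_1}e_j\le(2\eta+o(1))N .$$

Since $\eta$ is arbitrary, $e_n\to0$.

As $\mathsf I>0$, there is $y$ for which $\psi=W_y-\mathbb EW_y(Z)$ is not almost everywhere zero. Pinsker's inequality gives

$$\mathbb E\big[\psi(F)\phi_r(V_{T_n})\big]=\mathbb E\big[(1\{Y=y\}-\mathbb EW_y(Z))\,\phi_r(V_{T_n})\big]\to0 .$$

By Lemma A.3(c), $\limsup\mathbb E\operatorname{ov}(T_n,S)^{2d}\le Cr$. Let $r\to0$. $\square$

### A.3 Proof of Theorem 3.3

The algorithm solves $2p^\ell$ convex programs, each in polynomial time by the ellipsoid method. This gives the running time. By (A.6) and (A.7), it remains to show that some recorded set has $|T\setminus S|=o_P(s)$.

Let $\mu=\sum_yy\,\mathbb EW_y(Z)$ and $\psi=\sum_yyW_y-\mu$, so that $\mathbb E[\psi(Z)|Z|^2]=\rho$. Define the real kernel $\Pi$ by $\widehat\Pi=\psi(F)1\{k\ne0\}$. The next lemma is proved in §B.2.

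**Lemma A.4.** *We have $\mathbb P(\beta_S\in\mathcal V)\to1$ and $\|(|\Pi|-\tau/2)_+\|=o_P(1)$.*

By Theorem 3.1, $\bar y-\mu=o_P(1)$. Write

$$P=\Pi+(\mu-\bar y)(\delta_0-1/p)+R,\qquad R=R_0+(\mu-\bar y)R_1 .$$

Here $R_0$ and $R_1$ are the sample averages of $(y-\mu)1\{k\neq0\}\operatorname{Re}\chi_k$ and $1\{k\ne0\}\operatorname{Re}\chi_k$, centered given $S$.

Hoeffding's inequality gives $\|R\|_\infty\le5\sqrt{\log p/n}\le\tau/2$ with probability tending to one. By Lemma A.4,

$$\|P-P_\tau\|=o_P(1). \tag{A.8}$$

The summands of $R_j*\beta_S$ have variance $O(1)$ and size $O(\sqrt s)$. Bernstein's inequality gives

$$\|R*\beta_S\|_\infty=O_P\big(\sqrt{\log p/n}+\sqrt s\log p/n\big)=o_P(s^{-1/2}). \tag{A.9}$$

Now draw $a_1,\dots,a_\ell$ independently and uniformly from $S$. The resulting seed has mean $\beta_S$. By Hoeffding's inequality, some realization $u$ satisfies

$$\|P_\tau*(u-\beta_S)\|_\infty=O\big(\tau\sqrt{s\log p/\ell}\big)=o(s^{-1/2}). \tag{A.10}$$

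Every $v\in\mathcal V$ is a convex combination of vectors $\beta_T$, so $\|v\|_1=\sqrt s$ and $\|v\|\le1$. Lemma A.3(b) extends to such $v$ by linearity. The zero frequency contributes $O(s/p)$ there, so

$$\langle v,\Pi*\beta_S\rangle=\rho\langle v,\beta_S\rangle+o(1).$$

In $\langle v,(P_\tau-P)*\beta_S\rangle$, the zero frequency contributes a number $c_0$ that does not depend on $v$. When $\beta_S\in\mathcal V$, the other frequencies contribute at most $\sqrt3\,\|P-P_\tau\|$ by Hölder's inequality. Combining these facts with (A.8)–(A.10),

$$\sup_{v\in\mathcal V}\big|\langle v,P_\tau*u\rangle-c_0-\rho\langle v,\beta_S\rangle\big|=o_P(1).$$

For this seed and the sign of $\rho$, the solution $v$ in step 2 has $\langle v,\beta_S\rangle\ge1-o_P(1)$. Hence $\|v-\beta_S\|=o_P(1)$. The recorded set $T$ minimizes $\|v-\beta_T\|$, so $\|\beta_T-\beta_S\|\le2\|v-\beta_S\|=o_P(1)$. $\square$

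## B Proofs of Auxiliary Results

### B.1 Proof of Lemma A.3

If a claim fails, it fails by a fixed margin along some sequence $(S,T)$. We pass to subsequences freely.

**Step 1. Decomposing a candidate.** List $\Gamma$ as $g_1,g_2,\dots$ in decreasing order of $|T\cap g_jS|$. We may assume that $|T\cap g_jS|/s\to c_j$ for each $j$. Then $\operatorname{ov}(T,S)\to c_1$, and $\sum_jc_j\le1$ by Theorem 3.1(i).

Choose $J_p\to\infty$ so slowly that $\sum_{j\le J_p}\big||T\cap g_jS|/s-c_j\big|\to0$. Let $T_0=T\setminus\bigcup_{j\le J_p}g_jS$. Every $g$ satisfies $|T_0\cap gS|\le|T\cap g_{J_p}S|=o(s)$, so $\beta_{T_0}$ avoids $S$.

For a fixed $J\ge1$, put

$$A_j=S\cap g_j^{-1}T,\qquad v=\beta_{T_0}+\sum_{j\le J}\beta_{g_jA_j}.$$

Then $\|v-\beta_T\|^2\le\sum_{j>J}c_j+o(1)$. The averages and the inner product in (a)–(c) are Lipschitz functions of $\beta_T$ in $\ell_2$. Taking $J$ large compared with the margin, we may replace $\beta_T$ by $v$ in them.

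**Step 2. The limit law.** Write $g_j(a)=x_j\pm a$, where we may assume that the sign does not depend on $p$. Let $z^{[j]}=z$ if $g_j$ is a translation, and $z^{[j]}=\bar z$ otherwise. Then $\widehat\beta_{g_jA_j}=\chi_k(x_j)(\widehat\beta_{A_j})^{[j]}$.

Partition $S$ into the cells $S_E=\{a\in S:\{j\le J:a\in A_j\}=E\}$, for $E\subseteq[J]$. We may assume that $|S_E|/s\to a_E$. By Theorem 3.1(i), each $\beta_{S_E}$ avoids every other cell. Apply Theorem 3.1(ii) to each cell in turn. We find that $(F,\widehat v)$ converges in law to

$$Z=\sum_EZ_E,\qquad V=V_0+\sum_{j\le J}\omega_j\Big(\sum_{E\ni j}Z_E\Big)^{[j]}.$$

Here the $Z_E\sim CN(0,a_E)$ are independent of each other and of $(V_0,\omega)$, and $|\omega_j|=1$. If $g_i$ and $g_j$ are distinct maps with the same sign, then $x_i\ne x_j$, and so $\mathbb E\omega_i\bar\omega_j=0$.

**Step 3. Proof of (a).** Put

$$a=\sum_ja_{\{j\}},\qquad a_*=\sum_{|E|\ge2}a_E,\qquad V_1=\sum_j\omega_jZ_{\{j\}}^{[j]}.$$

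The variable $V$ is a function of $\Xi=(V_0,\omega,(Z_E)_{|E|\ge2},V_1)$. Given $(V_0,\omega)$, the other entries of $\Xi$ are jointly Gaussian with $Z$, and $V_1\sim CN(0,a)$.

Let $\lambda$ and $\lambda'$ be the sums of $a_{\{j\}}\omega_j$ over translations and reflections, respectively. Gaussian regression gives

$$M=\mathbb E[Z\mid\Xi]=\sum_{|E|\ge2}Z_E+(\bar\lambda V_1+\lambda'\overline{V_1})/a,$$

where the last term is omitted if $a=0$. We have $a+2a_*\le\sum_jc_j\le1$ and $\max_ja_{\{j\}}\le\min(a,c_1)$. Therefore

$$\mathbb E|M|^2=a_*+\sum_ja_{\{j\}}^2/a\le a_*+\frac{a+c_1}2\le\frac{1+c_1}2 .$$

Generate $Y$ from $Z$. It is independent of $(V_0,\omega)$, and given $(V_0,\omega)$ the variable $Z-M$ is independent of $\Xi$. Proposition 2.1 gives

$$I(Y;V)\le I(Y;\Xi)=I(Y;M\mid V_0,\omega)\le(1+c_1)\,\mathsf I/2 .$$

Thus $H(Y\mid V)\ge\mathsf H+(1-c_1)\mathsf I/2$. Gibbs' inequality gives $\mathbb E\log(q(Y\mid|V|)+\gamma)\le-H(Y\mid V)+|\mathcal Y|\gamma$, which proves (a).

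**Step 4. Proof of (b) and (c).** The variables $Z_E-a_EZ$ are jointly independent of $Z$. Hence

$$V=\alpha Z+\alpha'\overline Z+U,$$

where $(\alpha,\alpha',U)$ is independent of $Z$. Here $\alpha$ and $\alpha'$ are the sums of $c_j\omega_j$, $j\le J$, over translations and reflections. We have

$$|\alpha|+|\alpha'|\le1,\qquad\mathbb E(|\alpha|^2+|\alpha'|^2)\ge c_1^2,\qquad\mathbb E|U|\le3 .$$

Let $\rho_\psi=\mathbb E[\psi(Z)|Z|^2]$. Radial symmetry gives $\mathbb E[(\psi(Z)-\rho_\psi)Z\overline V]=0$. Since $\mathbb E_k|F|^2=\mathbb E|Z|^2$, the variables $|F|^2$ are uniformly integrable. As $\widehat v$ is bounded in $L^2$, so are the variables $|F\widehat v|$. Passing to the limit proves (b).

For (c), let $\Psi(\zeta)=\mathbb E[\psi(Z)\exp(i\operatorname{Re}\bar\zeta Z)]$. This function is radial, real, analytic and not identically zero, and $\Psi(0)=0$. So $\Psi(\zeta)=\kappa|\zeta|^{2d}+O(|\zeta|^{2d+2})$ for some $\kappa\ne0$ and $d\ge1$.

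For $|\nu|=r$, set $\zeta=\nu\bar\alpha+\bar\nu\alpha'$, so that $|\zeta|\le r$. Then

$$\mathbb E\big[\psi(Z)e^{i\operatorname{Re}\bar\nu V}\big]=\mathbb E\big[\Psi(\zeta)e^{i\operatorname{Re}\bar\nu U}\big]=\kappa\,\mathbb E|\zeta|^{2d}+O(r^{2d+1}).$$

Averaged over the direction of $\nu$, the quantity $\mathbb E|\zeta|^2$ is at least $r^2c_1^2$. Jensen's inequality proves (c). $\square$

### B.2 Proof of Lemma A.4

Let $a_1,\dots,a_s$ be i.i.d. uniform on $G$, and let $\beta'=s^{-1/2}\sum_l\delta_{a_l}$. We couple these with $S$ by completing $\{a_1,\dots,a_s\}$ uniformly to an $s$-set. Counting collisions gives $\mathbb E\|\beta'-\beta_S\|^2=O(s/p)$.

For $2k\ne0$, the variables $\chi_k(a_l)$ and their squares have mean zero, so $\mathbb E|\widehat{\beta'}(k)|^4\le2$. For the at most seven other nonzero frequencies the bound is 3. The convex comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors) gives the same bounds for $F$.

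Thus $m_4=p^{-1}\sum_{k\ne0}|F|^4$ has mean at most $2+o(1)$. By Theorem 3.1 and truncation, $m_4\ge2-o(1)$ on $\mathcal G_p$. Hence $m_4\to2$ in probability, which proves the first claim.

For the second claim, fix $\eta>0$. Write $Z=Z_1+\dots+Z_L$ with i.i.d. circular Gaussian summands. The centered radial function $\psi(Z)$ is an $L^2$-limit of linear combinations of the Wick powers $:\!|Z|^{2d}\!:$, $d\ge1$. These are multiples of Laguerre polynomials in $|Z|^2$ and have squared norm $(d!)^2$ (Itô, 1952).

Expand such a power in the $Z_j$. The terms with $2d$ distinct indices are the ordinary monomials

$$Z_{j_1}\cdots Z_{j_d}\overline{Z_{j_{d+1}}}\cdots\overline{Z_{j_{2d}}}.$$

Their sum is orthogonal to the other terms and has squared norm $(d!)^2L(L-1)\cdots(L-2d+1)/L^{2d}$, which tends to $(d!)^2$. So for a large fixed $L$, some real linear combination $Q$ of these monomials satisfies $\mathbb E|\psi(Z)-Q|^2\le\eta$.

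Split $[s]$ into $L$ nearly equal blocks. Let $\zeta_j$ be the sum of $s^{-1/2}(\delta_{a_l}-1/p)$ over the $j$th block, and define $\Pi_Q$ by $\widehat\Pi_Q=Q(\widehat\zeta_1,\dots,\widehat\zeta_L)$.

Under the joint randomness of the atoms and a uniform frequency, the central limit theorem shows that $(\widehat\zeta_1,\dots,\widehat\zeta_L,F)$ converges in law to $(Z_1,\dots,Z_L,Z)$. All moments of the $\widehat\zeta_j$ are bounded. Therefore

$$\mathbb E\|\Pi-\Pi_Q\|^2\le\eta+o(1).$$

For a fixed real $f$ with zero sum, each entry of $f*\zeta_j$ is a sum of independent centered variables. Expanding the fourth moment gives

$$\mathbb E\|f*\zeta_j\|_4^4\le3\|f\|^4/p+\|f\|_4^4/s .$$

The same bound holds for the reflection of $\zeta_j$.

Each term of $\Pi_Q$ is a convolution of at least two independent factors of this kind. Every partial convolution $f$ has $\mathbb E\|f\|^4\le\mathbb E\,\mathbb E_k|\widehat f|^4=O(1)$. Iterating from $f=\delta_0-1/p$, we obtain

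$$\mathbb E\|\Pi_Q\|_4^4=O(p^{-1}+s^{-2})=o(\tau^2).$$

Finally,

$$\|(|\Pi|-\tau/2)_+\|\le\|\Pi-\Pi_Q\|+2\|\Pi_Q\|_4^2/\tau,$$

and $\eta$ is arbitrary. $\square$

## C Proof of Concentration Results

### C.1 Proof of Lemma A.1

A map $g\ne e$ has at most eight fixed points, and each pair $(a,ga)$ meets at most two other such pairs. So if $|S\cap gS|\ge8+3j$, then $S$ contains $j$ disjoint two-point sets $\{a,ga\}$. This has probability at most

$$\binom pj(s/p)^{2j}\le\Big(\frac{3s^2}{jp}\Big)^j .$$

For $j=\lceil\varepsilon s/4\rceil$, the bound is $\exp[-(\varepsilon/4+o(1))N]$. A union bound over the $2p=e^{o(N)}$ maps completes the proof. $\square$

### C.2 Proof of Lemma A.2

Fix a small $\theta>0$ and let $t=\lceil\theta s\rceil$. We write $C_\theta$ for constants that depend only on $\theta$ and $M$. Put

$$D_0(a)=K(x+a)-iK(x)f(a).$$

Since $\|K\|=1$ and $\|f\|\le M$, we have $\|D_0\|\le1+M$. Steps 1 and 2 hold for every fixed $f$, $B$ and $x$ satisfying the hypotheses. The randomness of $S$ is used only in Step 3.

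**Step 1. A sampled product.** For $0\le j\le t$, let $K_j=(\delta_0+if/t)^{*j}$. As $\widehat f$ is real and $|\widehat f|\le M\sqrt s$, we have $|\widehat K_j|^2\le e^{M^2/\theta}$. Telescoping gives

$$|\widehat K_t-\widehat K|\le C_\theta\widehat f^{\,2}/t\le C_\theta|\widehat f|/\sqrt s,\qquad|\widehat K_t-\widehat K_{t-1}|\le C_\theta|\widehat f|/t .$$

By Parseval's identity,

$$\|K_j\|\le C_\theta,\qquad\|K_t-K\|+\|K_{t-1}-K\|\le C_\theta/\sqrt s . \tag{C.1}$$

Write $f=\sum_\sigma\sigma f_\sigma$, where $\sigma$ ranges over $\{\pm1,\pm i\}$, each $f_\sigma\ge0$, and $\sum_\sigma f_\sigma\le2|f|$. Let the random function $X$ equal $2M\sqrt s\,\sigma\delta_a$ with probability $f_\sigma(a)/(2M\sqrt s)$, and zero with the remaining probability. Then $\mathbb EX=f$. For every fixed $w$ and $z$,

$$\mathbb E\big|(w*(X-f))(z)\big|^2\le4M\sqrt s\,(|w|^2*|f|)(z). \tag{C.2}$$

Take independent copies $X_1,\dots,X_t$ with average $X_{\rm av}$. Let $c$ be the point of $s^{-1}\mathbb Z[i]$ nearest to $K_{t-1}(x)$. By (C.1), $|c|\le2$ for large $s$. Define

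$$D(a)=\big[(\delta_0+iX_1/t)*\cdots*(\delta_0+iX_t/t)\big](x+a)-ic\,X_{\rm av}(a). \tag{C.3}$$

Then $\mathbb ED(a)=K_t(x+a)-icf(a)$, so $\|\mathbb ED-D_0\|\le C_\theta/\sqrt s$.

**Step 2. The sampling error on $B$.** Let $\Omega(z)=\sum_{a\in B}|f(a+z)|$. Then $\Omega(0)\le M\sqrt s$, and $\Omega(z)\le\delta\sqrt s$ for $z\ne0$.

Expand (C.3) in the centered functions $X_l-f$. Terms indexed by different subsets of $[t]$ are orthogonal at each point. The terms of order one sum to

$$i\big[K'*(X_{\rm av}-f)\big](x+a),\qquad K'=K_{t-1}-c\,\delta_x .$$

By the choice of $c$, $|K'(x)|\le1/s$. By (C.2), their variance summed over $a\in B$ is at most

$$\frac{4M\sqrt s}t\sum_z|K'(z)|^2\,\Omega(x-z)\le C_\theta(\delta+1/s).$$

For the terms of order $j\ge2$, note that for every $z$,

$$\sum_{a\in B}(|f|*|f|)(a+z)=\sum_y|f(y)|\,\Omega(z-y)\le M\delta s+M^2 .$$

Each further convolution with $|f|$ multiplies this bound by at most $M\sqrt s$. Apply (C.2) $j$ times. The variance of the terms of order $j$, summed over $a\in B$, is at most

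$$\binom tj\Big(\frac{4M\sqrt s}{t^2}\Big)^j\|K_{t-j}\|^2(M\sqrt s)^j(\delta+1/s)\le\frac{C_\theta}{j!}\Big(\frac{4M^2}\theta\Big)^j(\delta+1/s).$$

Summing over $j$ gives

$$\mathbb E\sum_{a\in B}|D(a)-\mathbb ED(a)|^2\le C_\theta(\delta+1/s).$$

The same calculation, summed over all $a\in G$ and using only $\|f\|_1\le M\sqrt s$, gives $\mathbb E\|D-\mathbb ED\|^2\le C_\theta$. By Markov's inequality, some realization of (C.3) satisfies both

$$\|D\|^2\le C_\theta,\qquad\sum_{a\in B}|D(a)-D_0(a)|^2\le C_\theta(\delta+1/s). \tag{C.4}$$

**Step 3. Counting the products.** A function of the form (C.3) is determined by $x$, by $c$, and by a multiset of $t$ symbols from an alphabet of size $4p+1$. This family does not depend on $S$, $f$ or $B$. Its size is at most

$$p\cdot O(s^2)\cdot\binom{4p+t}t=e^{(\theta+o(1))N}.$$

For each member with $\|D\|^2\le C_\theta$, the set $\mathcal C_D=\{a:|D(a)|>\theta/\sqrt s\}$ has at most $C_\theta s/\theta^2$ elements. Hence

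$$\mathbb P\big(|S\cap\mathcal C_D|\ge2\theta s\big)\le2^s\Big(\frac{C_\theta s}{\theta^2p}\Big)^{2\theta s}=e^{-(2\theta+o(1))N}.$$

With probability tending to one, $|S\cap\mathcal C_D|<2\theta s$ for all these members simultaneously.

On this event, take any admissible $f$, $B$ and $x$, and choose $D$ as in (C.4). Splitting $B$ according to $\mathcal C_D$ and applying the Cauchy–Schwarz inequality,

$$\frac1{\sqrt s}\sum_{a\in B}|D_0(a)|\le\sqrt{2\theta}\,(1+M)+\theta+\sqrt{C_\theta(\delta+1/s)} .$$

Choose $\theta$ so that the first two terms total at most $\varepsilon/2$. Then choose $\delta$ so that the last term is at most $\varepsilon/2$ for large $s$. $\square$
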